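\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Direct Proof of Optimality for\\ Principal Component Tree-Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Component Analysis can be carried over to samples of rooted trees by
replacing lines with tree-lines. Ayd{\i}n, Pataki, Wang, Bullitt and Marron
showed that each principal component is then given by a path of maximum weight.
We prove their theorem directly from the definitions, with no auxiliary claims.
The argument treats all components at once, and applies to any starting tree and
to trees of any degree.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

Object Oriented Data Analysis deals with samples whose members are structured
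objects, such as shapes or trees. For trees, Wang and Marron (2007) introduced a
counterpart of a line, the \emph{tree-line}, and posed Principal Component
Analysis (PCA) as the problem of finding the tree-lines nearest to the data.

Ayd{\i}n et al.\ (2009) solved that problem. Their main result, Theorem 2.1,
says that the $k$th principal component follows a heaviest path, where a node
weighs as much as the number of data trees containing it, or nothing if an
earlier component has used it. (We cite by the numbering of the 2008 arXiv
version.) The proof rests on three claims. Claim 3.1 finds the projection onto
one tree-line by following the distance as it falls and then rises along the
line. Claim 3.2, the longest step, shows that the projection onto a union of
tree-lines is the union of the projections. It is written out for two lines, and
studies the monotonicity of a function of two indices. Claim 3.3 rewrites an
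auxiliary maximization problem in terms of weights. Alfaro et al.\ (2012,
Theorem 2.12) extended the theorem from binary trees to rooted labeled trees,
keeping the two projection steps as their Lemmas 2.5 and 2.8. We know of no
simpler treatment than these.

The contribution of this note is a proof that needs neither projection step.
Instead of taking a union of tree-lines apart line by line, we divide the
\emph{nodes} into those that lie on one of the paths and those that do not. Off
the paths, all members of the union look the same. On the paths, one member
matches the data tree exactly. That member is therefore the nearest, and its
distance can be read off. No monotonicity argument is required, and it makes no
difference how many lines there are or how their paths overlap.

The simplification lies in this route, and the ingredients are known. That a
tree meets a path in an initial segment is the observation behind Claim 3.1 of
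Ayd{\i}n et al.\ (2009). The formula we reach for the projection is their
(3.12), and our last step is the double count of their Claim 3.3. Finding the
nearest point of a subcube one coordinate at a time is a standard device for the
Hamming distance, and the point so found is an instance of the median operation
studied by Birkhoff and Kiss (1947). None of these results is assumed below.

Section \ref{Sec:Trees} gives the definitions, states Theorem \ref{main}, and
illustrates it on a small data set. The proof is in Section \ref{Sec:Opt}.

\section{Trees and Analysis}\label{Sec:Trees}

The notions in this section are those of Wang and Marron (2007) and Ayd{\i}n et
al.\ (2009), in the generality of Alfaro et al.\ (2012).

\subsection{Tree Representation}

All nodes are drawn from one fixed rooted tree, possibly infinite, which settles
how the nodes of different data trees correspond. In the binary case the nodes
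are the positive integers, with root $1$ and with $2\omega$, $2\omega+1$ the
children of $\omega$.

\begin{definition}
A \textbf{tree} is a finite set of nodes that contains the root, and contains
the parent of each of its other nodes. The \textbf{distance} between trees $s$
and $t$ is $d(s,t)=|s\sd t|$, where $s\sd t=(s\setminus t)\cup(t\setminus s)$ is
the set of nodes at which they disagree.
\end{definition}

We fix a data set of trees $t_1,\dots,t_n$, with repetitions allowed. Their
union is called the \emph{support tree}.

\subsection{Tree-Lines}

We also fix an arbitrary tree $\ell_0$, the \emph{starting tree}, from which all
tree-lines grow. A common starting tree is likewise part of the setting of
Ayd{\i}n et al.\ (2009, Claims 3.2 and 3.3) and of Alfaro et al.\ (2012,
Theorem 2.12).

\begin{definition}
A \textbf{tree-line} is a sequence of trees $L=\{\ell_0,\dots,\ell_m\}$ of the
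form $\ell_j=\ell_0\cup\{v_1,\dots,v_j\}$, where $v_1,\dots,v_m$ lie outside
$\ell_0$ and $v_j$ is the parent of $v_{j+1}$ for $1\le j<m$. Its \textbf{path}
is $V_L=\{v_1,\dots,v_m\}$.
\end{definition}

Several tree-lines together play the role of a subspace:

\begin{definition}
The \textbf{union} $U=L_1\cup\dots\cup L_q$ of tree-lines is the family of all
trees $s_1\cup\dots\cup s_q$ with $s_j\in L_j$ for each $j$. A
\textbf{projection} $P_U(t)$ of a tree $t$ is a member of $U$ at least distance
from $t$.
\end{definition}

The components are chosen one after another, each to improve the fit as much as
it can:

\begin{definition}
Let $k\ge1$, and suppose $L_1^*,\dots,L_{k-1}^*$ have been chosen. A
\textbf{$k$th principal component tree-line} $L_k^*$, or $PCk$, is a tree-line
$L$ that minimizes
\[
R_k(L)=\sum_{i=1}^n
d\bigl(t_i,\,P_{L_1^*\cup\dots\cup L_{k-1}^*\cup L}(t_i)\bigr).
\]
\end{definition}

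We state the theorem of Ayd{\i}n et al.\ (2009) together with an identity from
which it is immediate.

\begin{theorem}\label{main}
Let $k\ge1$ and $S=V_{L_1^*}\cup\dots\cup V_{L_{k-1}^*}$, so that $S=\emptyset$
when $k=1$. Give each node $v$ the weight
\[
w_k(v)=\begin{cases}
0, & \text{if } v\in S,\\
|\{i: v\in t_i\}|, & \text{otherwise.}
\end{cases}
\]
There is a number $C_k$, independent of $L$, such that every tree-line $L$
satisfies
\begin{equation}\label{identity}
R_k(L)=C_k-\sum_{v\in V_L}w_k(v).
\end{equation}
Hence $L$ is a $k$th principal component tree-line if and only if it maximizes
$\sum_{v\in V_L}w_k(v)$.
\end{theorem}

Since \eqref{identity} holds for each $L$ separately, the conclusion is the same
whether or not paths are confined to the support tree. Ties may be broken in any
way.

\subsection{Toy Data Results}

Take $\ell_0=\{1\}$ and the binary trees
\[
t_1=\{1,2,3,4\},\qquad t_2=\{1,2,4,5\},\qquad t_3=\{1,2,3,6\}.
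\]
The nodes $2,3,4,5,6$ have $w_1$ weights $3,2,2,1,1$. The three maximal paths in
the support tree compare as follows:
\[
\begin{array}{c|cc|cc}
V_L & \sum w_1 & R_1(L) & \sum w_2 & R_2(L)\\ \hline
\{2,4\} & 5 & 4 & 0 & 4\\
\{2,5\} & 4 & 5 & 1 & 3\\
\{3,6\} & 3 & 6 & 3 & 1
\end{array}
\]
The table shows two features of the theorem:
\begin{itemize}
\item Weight and residual have the same total in every row, namely $C_1=9$ at
the first step and $C_2=4$ at the second.
\item $PC1$ has path $\{2,4\}$. Node $2$ then loses its weight, so $PC2$ has
path $\{3,6\}$, although $\{2,5\}$ was heavier at first.
\end{itemize}

\section{Optimization proof}\label{Sec:Opt}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a tree-line $L$ and a data tree $t$. Put
$U=L_1^*\cup\dots\cup L_{k-1}^*\cup L$, and let $W=S\cup V_L$ be the set of
nodes on the paths of these $k$ lines. It is disjoint from $\ell_0$.

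Because $t$ is closed under taking parents, it meets each path in an initial
segment, possibly empty. Stopping each line at the end of that segment shows
that $p=\ell_0\cup(t\cap W)$ belongs to $U$. Outside $W$ every member of $U$
agrees with $\ell_0$, and inside $W$ the member $p$ agrees with $t$. So $p$ is
the unique member nearest to $t$, and
\[
d\bigl(t,P_U(t)\bigr)
=\bigl|(t\sd\ell_0)\setminus W\bigr|
=\bigl|(t\sd\ell_0)\setminus S\bigr|-\bigl|(t\cap V_L)\setminus S\bigr|,
\]
the last equality because $(t\sd\ell_0)\cap V_L=t\cap V_L$.

Now sum over $t=t_1,\dots,t_n$. The first terms on the right add up to a number
$C_k$ that does not involve $L$. The second terms count each $v\in V_L$ exactly
$w_k(v)$ times. This is \eqref{identity}.
\end{proof}

\end{document}
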